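\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\dd}{\,\textnormal{d}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\lspo}{\ell_{\textnormal{SPO}}}
\newcommand{\lspop}{\ell_{\textnormal{SPO+}}}
\newcommand{\lball}{\ell_{\textnormal{ball}}}
\newcommand{\Espo}{\mathcal{E}}
\newcommand{\Espop}{\mathcal{E}_{+}}

\title{Short Proofs of the Calibration Bounds for a\\ Smart Predict-then-Optimize Method}
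\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the predict-then-optimize framework, the decision error of a predicted cost vector is measured by the Smart Predict-then-Optimize (SPO) loss, and models are often trained with its convex surrogate, the SPO+ loss. \citet{LG} related the two losses through two calibration theorems: a quadratic bound for polyhedral feasible regions and a linear bound for strongly convex level sets. We give short, self-contained proofs of both. The first follows from a telescoping integral and the triangle inequality for the width of the feasible region. The second follows from a comparison with tangent balls and the tangent line inequality for a convex function of one variable. The proofs also strengthen the statements. The quadratic bound holds for every compact convex set, with twice the original constant. In the linear bound, the exponent of the condition number drops from $9/2$ to $3/2$. Like the original proof, our proof of the linear bound needs dimension at least two, and we show that this restriction is necessary.
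\end{abstract}

\section{Introduction}

Many decision problems, such as routing and portfolio selection, have a known feasible region and a linear objective whose coefficients must be forecast from features. In this \emph{predict-then-optimize} setting, a forecast is naturally judged by the regret of the decision that it induces. \citet{EG} called this regret the SPO loss. Because it is hard to minimize, they also proposed the convex SPO+ loss and proved that it is Fisher consistent for suitable symmetric cost distributions.

Guarantees for finite samples require a quantitative form of consistency, which \citet{LG} supplied in two main theorems. Suppose that a prediction has excess SPO risk $\epsilon$. Their Theorem~2 gives a lower bound of order $\epsilon^2$ on its excess SPO+ risk when the feasible region is a polyhedron and the cost density dominates a multiple of a normal density. Their Theorem~3 gives a lower bound of order $\epsilon$ when the feasible region is a level set of a smooth and strongly convex function and the noise is rotationally symmetric.

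The purpose of this paper is to prove these two theorems simply.

\emph{(i) Polyhedral sets.} The original proof uses five lemmas. It follows the optimal vertex through its breakpoints along lines in cost space, integrates the contribution of each breakpoint in polar coordinates, and recombines the contributions with a log-convexity inequality. We keep the idea of integrating along lines, but we integrate over a single segment of each line, on which the integral telescopes. Adding the result for the opposite line gives an expression that the triangle inequality bounds at once. Vertices and breakpoints never appear.

\emph{(ii) Strongly convex level sets.} The original proof uses seven lemmas, two propositions and two intermediate theorems. Its main task is to locate the worst prediction through the optimality conditions of a constrained problem. We avoid this problem. For a ball, convexity shows that noise shrinks the excess SPO+ risk of \emph{every} prediction by at most a fixed factor, and without noise the SPO+ loss dominates the SPO loss. Tangent balls carry the conclusion over to level sets.

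Both arguments use only elementary convexity and calculus, and no result of \citet{LG} is assumed.

Calibration functions were developed by \citet{BJM} and \citet{Ste}, among others. \citet{HK} applied them to predict-then-optimize problems and treated the SPO+ loss in dimension one. Closest to our work is \citet{LG}, from which we retain the width estimate in Lemma~\ref{lm:excess}, the slicing parallel to the prediction error, the comparison function that we call $\lball$, and the observation that the normalized cost vector has a radial mean. We know of no other proof of their theorems. \citet{LXHF} obtain corresponding risk bounds for dependent data. \citet{Xu} characterize when the SPO+ risk has a unique minimizer, and they use the normal fan of a polytope to prove local quadratic growth under a different hypothesis. Some of our other ingredients are also known. Calibration is studied through Bregman divergences by \citet{NBR}, the SPO+ loss is written as a Bregman divergence of the support function by \citet{ZVW}, and support functions smoothed by noise are central in \citet{Ber}. Comparing a level set with tangent balls is standard; see \citet{JNRS} and \citet{LiuGrimmer}.

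\paragraph{Notation.}
We write $\nm{\cdot}$ for the Euclidean norm, and $\nm{w}_A := \sqrt{w^T A w}$ for a positive definite matrix $A$. The normal density with mean $\bar c$ and covariance $\sigma^2 I$ is denoted by $\mathcal{N}(\bar c, \sigma^2 I)$.

\section{The framework and preliminaries}\label{sec:prelim}

Let $S \subseteq \bbR^d$ be non-empty, compact and convex, and fix a measurable oracle $w^*(c) \in \arg\min_{w \in S} c^T w$. For a prediction $\hat c$ and a realized cost vector $c$, the two losses are
\[
\lspo(\hat c, c) := \max_{w \in S}\, c^T (w^*(\hat c) - w), \qquad
\lspop(\hat c, c) := \max_{w \in S}\, (2 \hat c - c)^T (w^*(c) - w).
\]
The function $h(c) := \max_{w \in S} (-c^T w)$ is convex, $-w^*(c)$ is a subgradient of $h$ at $c$, and
\begin{equation}\label{eq:bregman}
\lspo(a, b) = h(b) + b^T w^*(a) = h(b) - h(a) + (b - a)^T w^*(a).
\end{equation}
The \emph{width function} of $S$ is the seminorm
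\[
W(c) := h(c) + h(-c) = \max_{w, w' \in S} c^T (w - w').
\]
Its maximum over unit vectors is the diameter $D_S$ of $S$. Its minimum over unit vectors is denoted by $d_S$.

\paragraph{Excess risks and calibration.}
Let $\bbP$ be a joint distribution of a feature vector $x$ and a cost vector $c$. We fix $x$ throughout, take all expectations conditionally on $x$, and write $\bar c := \bbE[c]$. The excess risks of a prediction $\hat c$ are
\[
\Espo(\hat c) := \bbE[\lspo(\hat c, c)] - \inf_{c'} \bbE[\lspo(c', c)], \qquad
\Espop(\hat c) := \bbE[\lspop(\hat c, c)] - \inf_{c'} \bbE[\lspop(c', c)].
\]

\begin{definition}
For a class $\calP$ of joint distributions and $\epsilon > 0$, the calibration function $\hat\delta(\epsilon; \calP)$ of the SPO+ loss is the infimum of $\Espop(\hat c)$ over all $\bbP \in \calP$, all $x$, and all $\hat c \in \bbR^d$ with $\Espo(\hat c) \ge \epsilon$.
\end{definition}

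By Jensen's inequality, any convex lower bound on $\hat\delta$ gives a bound between the excess risks averaged over $x$. This is how \citet{LG} obtain their risk and sample complexity bounds, so we concentrate on $\hat\delta$.

Both proofs start from the following facts, which are due to \citet{EG} and \citet{LG}. We reprove them in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lm:excess}
Suppose that $c$ and $2 \bar c - c$ have the same distribution, and let $\hat c = \bar c + \Delta$. Then
\[
\textnormal{(a)}\ \ \Espop(\hat c) = \bbE[\lspo(c, c + 2\Delta)], \qquad
\textnormal{(b)}\ \ \Espo(\hat c) \le W(\Delta), \qquad
\textnormal{(c)}\ \ \Espo(\hat c) \le \lspo(\bar c, \bar c + 2\Delta).
\]
\end{lemma}

\section{Calibration for polyhedral and general convex sets}\label{sec:lp}

For $M, \alpha, \beta > 0$, let $\calP_{M, \alpha, \beta}$ consist of the joint distributions with the following property. For every $x$, the cost vector has a conditional density that is centrally symmetric about its mean $\bar c$, and there is a $\sigma \in (0, M]$ such that $\nm{\bar c} \le \beta \sigma$ and this density is at least $\alpha \cdot \mathcal{N}(\bar c, \sigma^2 I)$ on $\bbR^d$.

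\begin{theorem}\label{thm:lp}
Let $S$ be a compact convex set with $d_S > 0$, and let $\Xi_S := (1 + 2\sqrt{3} D_S / d_S)^{1-d}$. Then, for all $\epsilon > 0$,
\begin{equation}\label{eq:lp}
\hat\delta(\epsilon; \calP_{M, \alpha, \beta}) \ge \frac{\alpha\, \Xi_S}{2 \sqrt{2\pi}\, e^{3(1+\beta^2)/2}} \cdot \min\left\{ \frac{\epsilon^2}{D_S M},\ \epsilon \right\}.
\end{equation}
\end{theorem}

Theorem~2 of \citet{LG} is this statement for bounded polyhedra, with $4\sqrt{2\pi}$ in place of $2\sqrt{2\pi}$. When $d_S = 0$, they take $\Xi_S = 0$ and there is nothing to prove.

The integrand in Lemma~\ref{lm:excess}(a) vanishes wherever the shift by $2\Delta$ leaves the decision unchanged, so it has no useful pointwise lower bound. However, its integral over a segment parallel to $\Delta$ can be bounded without knowing where the decision changes.

\begin{lemma}\label{lm:segment}
Let $\Delta = \kappa u$ with $\nm{u} = 1$, and let $0 < s \le \kappa$. For $z \in \bbR^d$ and $T \ge 0$, define
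\[
J_T(z) := \int_{-T-s}^{T} \lspo(z + tu,\ z + tu + 2\Delta) \dd t .
\]
If $T\, W(u) \ge 2 W(z)$, then $J_T(z) + J_T(-z) \ge s\, W(\Delta)$.
\end{lemma}

Theorem~\ref{thm:lp} follows by bounding the density from below by a constant on each segment and integrating over $z \perp u$. Both proofs are in Appendix~\ref{app:lp}.

\begin{remark}
The same argument applies when the lower bound on the density holds only on a ball; see Appendix~\ref{app:ext}.
\end{remark}

\section{Calibration for strongly convex level sets}\label{sec:strong}

We now turn to the linear bound. The feasible regions and distribution classes are those of \citet{LG}. Fix a positive definite matrix $A$.

\begin{assumption}\label{as:level}
The feasible region is $S = \{w \in \bbR^d : f(w) \le r\}$, where $f : \bbR^d \to \bbR$ is $\mu$-strongly convex and $L$-smooth with respect to $\nm{\cdot}_A$, $0 < \mu \le L$, and $r > f_{\min} := \min_w f(w)$.
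\end{assumption}

\begin{definition}\label{def:rot}
Let $\alpha \in (0, 1]$ and $\beta > 0$. Consider the joint distributions under which, for every $x$, the cost vector has a conditional density that depends only on $\nm{c - \bar c}_{A^{-1}}$. The classes $\calP_{\beta, A}$ and $\calP_{\alpha, \beta, A}$ consist of those that satisfy, respectively,
\[
\bbE\big[\nm{c - \bar c}_{A^{-1}}^2\big] \le \beta^2 \nm{\bar c}_{A^{-1}}^2
\qquad \text{and} \qquad
\bbP\big(\nm{c - \bar c}_{A^{-1}} \le \beta \nm{\bar c}_{A^{-1}}\big) \ge \alpha
\]
conditionally on every $x$.
\end{definition}

\begin{theorem}\label{thm:strong}
Under Assumption~\ref{as:level}, let
\[
K := \frac{d-1}{2d \sqrt{1 + \beta^2}} \left( \frac{\mu}{L} \right)^{3/2}.
\]
Then $\hat\delta(\epsilon; \calP_{\beta, A}) \ge K \epsilon$ and $\hat\delta(\epsilon; \calP_{\alpha, \beta, A}) \ge \alpha K \epsilon$ for all $\epsilon > 0$.
\end{theorem}

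Theorem~3 of \citet{LG} has $\frac{1}{4(1+\beta^2)} (\mu/L)^{9/2}$ in place of $K$, which is smaller for every $d \ge 2$. The condition $d \ge 2$ does not appear in their statement, but their proof uses it (in their Proposition~2), and Example~\ref{ex:one} below shows that it cannot be dropped.

The substitution $w \mapsto A^{1/2} w$, $c \mapsto A^{-1/2} c$ preserves $c^T w$, and hence both losses. It also turns $\nm{w}_A$ and $\nm{c}_{A^{-1}}$ into Euclidean norms. We therefore assume from now on that $A = I$. For $a \ne 0$, the SPO loss of the Euclidean unit ball is
\begin{equation}\label{eq:ball}
\lball(a, b) := \nm{b} - \frac{a^T b}{\nm{a}} = \nm{b} - \nm{a} - \frac{a^T (b - a)}{\nm{a}} \ge 0.
\end{equation}
The proof of Theorem~\ref{thm:strong} rests on two lemmas. The first compares $S$ with the ball.

\begin{lemma}\label{lm:balls}
Under Assumption~\ref{as:level} with $A = I$, for all $a \ne 0$ and all $b$,
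\[
\rho_- \, \lball(a, b) \le \lspo(a, b) \le \rho_+ \, \lball(a, b),
\]
where $\rho_- := \sqrt{2\mu (r - f_{\min})} / L$ and $\rho_+ := \sqrt{2L (r - f_{\min})} / \mu$.
\end{lemma}

The second removes the noise. The factor that is lost is the mean cosine of the angle between the noisy vector and the noiseless one.

\begin{lemma}\label{lm:noise}
Let $Z \in \bbR^d$ have a density that depends only on $\nm{Z}$, let $a \ne 0$, and let $\theta := \bbE\big[ \frac{a^T (a + Z)}{\nm{a} \nm{a + Z}} \big]$. Then, for all $b$,
\[
\bbE[\lball(a + Z, b + Z)] \ge \theta \, \lball(a, b),
\qquad \text{and} \qquad
\theta \ge \frac{d-1}{2d}\, \bbE\left[ \Big(1 + \frac{\nm{Z}^2}{\nm{a}^2}\Big)^{-1/2} \right].
\]
\end{lemma}

Together these lemmas lead from part (a) to part (c) of Lemma~\ref{lm:excess} in one chain of inequalities. The proofs are in Appendix~\ref{app:strong}, and Appendix~\ref{app:ext} treats functions $f$ with a constrained domain.

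\begin{example}\label{ex:one}
Let $d = 1$ and $S = [-1, 1] = \{w : w^2 \le 1\}$. Let $c = 1 + Z$, with $Z$ uniform on $[-4, -3] \cup [3, 4]$. This distribution lies in both classes of Definition~\ref{def:rot} for $\beta = 4$. The prediction $\hat c = -1/2$ has $\Espo(\hat c) = 2$. But $c$ and $c + 2\Delta = c - 3$ always have the same sign, so $\Espop(\hat c) = 0$ by Lemma~\ref{lm:excess}(a). Thus no positive constant is valid for these classes.

Our argument does give a bound in dimension one. There $\lspo = \frac{D_S}{2} \lball$, so Lemmas~\ref{lm:excess} and~\ref{lm:noise} yield $\Espop \ge \theta \Espo$ with $\theta = |\bbP(c > 0) - \bbP(c < 0)|$. This is the margin that governs the one-dimensional bound of \citet{HK}.
\end{example}

\section{Conclusions and future directions}

Both calibration theorems for the SPO+ loss reduce to convexity in one variable: along a line in cost space for the quadratic bound, and along the radius for the linear bound. The first reduction makes polyhedrality unnecessary, and the second improves the dependence on $L/\mu$ and $\beta$. We do not know whether the exponent $3/2$ is optimal. Beyond central symmetry, rotational symmetry enters only through Lemma~\ref{lm:noise}, so a version of that lemma for other symmetric noise distributions would extend the linear bound to them.

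\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lm:excess}]
We have $\lspop(\hat c, c) = h(2\hat c - c) + (2\hat c - c)^T w^*(c)$. By symmetry, the vector $2\hat c - c = (c + 2\Delta) + 2(\bar c - c)$ has the same distribution as $c + 2\Delta$. Using this inside $h$, we get from \eqref{eq:bregman} that
\[
\bbE[\lspop(\hat c, c)] = \bbE[\lspo(c, c + 2\Delta)] + 2\, \bbE[(\bar c - c)^T w^*(c)].
\]
The first term is non-negative and vanishes at $\Delta = 0$, and the second does not depend on $\Delta$. This proves (a).

Let $v := w^*(\bar c) - w^*(\hat c)$. Then $\Espo(\hat c) = -\bar c^T v$, and $\hat c^T v \ge 0$ by the optimality of $w^*(\hat c)$. Adding $\hat c^T v$ once gives $\Espo(\hat c) \le \Delta^T v \le W(\Delta)$. Adding it twice gives $\Espo(\hat c) \le (\bar c + 2\Delta)^T v \le \lspo(\bar c, \bar c + 2\Delta)$.
\end{proof}

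\section{Proofs for Section~\ref{sec:lp}}\label{app:lp}

\begin{proof}[Proof of Lemma~\ref{lm:segment}]
We may assume that $T > 0$, since the case $T = 0$ follows by letting $T \downarrow 0$. The convex function $g(t) := h(z + tu)$ has the subgradient $y(t) := -u^T w^*(z + tu)$, so $y$ is non-decreasing and $g$ is its integral. By \eqref{eq:bregman}, the integrand of $J_T(z)$ is
\[
g(t + 2\kappa) - g(t) - 2\kappa\, y(t) = \int_0^{2\kappa} \big( y(t + \tau) - y(t) \big) \dd\tau \ge \kappa \big( y(t + s) - y(t) \big),
\]
where we kept only $\tau \ge \kappa$ and used $\kappa \ge s$. Integrating over $t$, and then using the convexity of $g$ on each side of the origin, gives
\[
J_T(z) \ge \kappa \big[ g(T + s) - g(T) + g(-T - s) - g(-T) \big] \ge \frac{\kappa s}{T} \big[ g(T) + g(-T) - 2 g(0) \big].
\]
Now add the same inequality for $-z$. The values of $h$ pair up into values of $W$, and the triangle inequality gives
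\begin{align*}
J_T(z) + J_T(-z) &\ge \frac{\kappa s}{T} \big[ W(Tu + z) + W(Tu - z) - 2 W(z) \big] \\
&\ge \frac{\kappa s}{T} \big[ 2T\, W(u) - 2 W(z) \big] \ \ge\ \kappa s\, W(u) \ =\ s\, W(\Delta). \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $\hat c = \bar c + \Delta$ satisfy $\Espo(\hat c) \ge \epsilon$. By Lemma~\ref{lm:excess}(b), $W(\Delta) \ge \epsilon$, and so $\kappa := \nm{\Delta} \ge \epsilon / D_S$. Set
\[
u := \Delta / \kappa, \qquad s := \min\{\kappa, \sigma\}, \qquad \lambda := 2 D_S / d_S \ge 2.
\]
For $z \in u^\perp$, let $T := \lambda \nm{z}$. Then $T\, W(u) \ge 2 D_S \nm{z} \ge 2 W(z)$, so Lemma~\ref{lm:segment} applies.

Every point $c = z + tu$ with $-T - s \le t \le T$ satisfies
\begin{equation}\label{eq:radius}
\nm{c} \le \sqrt{1 + \lambda^2}\, \nm{z} + s .
\end{equation}
Since $s \le \sigma$ and $\nm{\bar c} \le \beta\sigma$, it follows that $\nm{c - \bar c}^2 \le 3 \big[ (1 + \lambda^2) \nm{z}^2 + \sigma^2 + \beta^2 \sigma^2 \big]$. On this segment, the cost density is therefore at least
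\[
q(z) := \frac{\alpha\, e^{-3(1 + \beta^2)/2}}{(2\pi\sigma^2)^{d/2}} \exp\left( -\frac{3 (1 + \lambda^2) \nm{z}^2}{2\sigma^2} \right).
\]
The integrand in Lemma~\ref{lm:excess}(a) is non-negative, so we may restrict it to the union of the segments. As $q$ is even, Lemma~\ref{lm:segment} gives
\[
\Espop(\hat c) \ge \int_{u^\perp} q(z)\, J_{\lambda\nm{z}}(z) \dd z
\ge \frac{s\, W(\Delta)}{2} \int_{u^\perp} q(z) \dd z
= \frac{\alpha\, (3 + 3\lambda^2)^{(1-d)/2}}{2\sqrt{2\pi}\, e^{3(1 + \beta^2)/2}} \cdot \frac{s}{\sigma}\, W(\Delta).
\]
(For $d = 1$, integration over $u^\perp$ means evaluation at $0$.) Finally, $3 + 3\lambda^2 \le (1 + \sqrt{3}\lambda)^2$ because $\lambda \ge 2$, while $s / \sigma \ge \min\{\epsilon / (D_S M), 1\}$ and $W(\Delta) \ge \epsilon$. This proves \eqref{eq:lp}.
\end{proof}

\section{Proofs for Section~\ref{sec:strong}}\label{app:strong}

\begin{proof}[Proof of Lemma~\ref{lm:balls}]
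Let $w_0 := w^*(a)$. Since $a \ne 0$ and $r > f_{\min}$, the optimality conditions give $f(w_0) = r$ and $\nabla f(w_0) = -\eta\, a / \nm{a}$ for some $\eta > 0$. For $k \in \{\mu, L\}$, let
\[
Q_k(w) := r + \nabla f(w_0)^T (w - w_0) + \frac{k}{2} \nm{w - w_0}^2,
\]
so that $Q_\mu \le f \le Q_L$. The minimum of $Q_k$ is $r - \eta^2 / (2k)$. Comparing the three minima gives
\[
2\mu (r - f_{\min}) \le \eta^2 \le 2L (r - f_{\min}).
\]
The set $B_k := \{Q_k \le r\}$ is the ball with center $w_0 + \frac{\eta}{k} \frac{a}{\nm{a}}$ and radius $\frac{\eta}{k}$, and $B_L \subseteq S \subseteq B_\mu$. Maximizing $b^T (w_0 - w)$ over these three sets gives
\[
\frac{\eta}{L}\, \lball(a, b) \le \lspo(a, b) \le \frac{\eta}{\mu}\, \lball(a, b).
\]
The bounds on $\eta$ complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:noise}]
After dividing $a$, $b$ and $Z$ by $\nm{a}$, we may assume that $\nm{a} = 1$. The function $F(m) := \bbE[\nm{m + Z} - \nm{Z}]$ is convex. Since $Z$ has no atoms, dominated convergence shows that $F$ is differentiable, with $\nabla F(m) = \bbE\big[\frac{m + Z}{\nm{m + Z}}\big]$. By rotational symmetry, $F(m) = \psi(\nm{m})$, where $\psi(t) := F(ta)$ is convex and $\psi(0) = 0$. Hence $\nabla F(a) = \psi'(1)\, a$ and $\psi'(1) = \theta$. By \eqref{eq:ball} and the tangent line inequality for $\psi$ at $1$,
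\begin{align*}
\bbE[\lball(a + Z, b + Z)] &= \psi(\nm{b}) - \psi(1) - \theta\, a^T (b - a) \\
&\ge \theta\, (\nm{b} - 1) - \theta\, a^T (b - a) \ =\ \theta\, \lball(a, b).
\end{align*}
This is the first claim.

For the second, convexity gives $\theta \ge \psi(1) - \psi(0) = \frac12 (F(a) + F(-a))$. Let $p$ be the component of $a$ orthogonal to $Z$. Reflection in the line spanned by $Z$ sends $Z - a$ to $Z - a + 2p$, so
\[
\nm{Z + a} + \nm{Z - a} = \nm{Z + a} + \nm{Z - a + 2p} \ge 2 \nm{Z + p}.
\]
As $\nm{p} \le 1$, we obtain
\[
\theta \ge \bbE\Big[ \sqrt{\nm{Z}^2 + \nm{p}^2} - \nm{Z} \Big] \ge \bbE\left[ \frac{\nm{p}^2}{2 \sqrt{1 + \nm{Z}^2}} \right].
\]
The direction $Z / \nm{Z}$ is uniform on the sphere and independent of $\nm{Z}$. Therefore $\nm{p}^2 = 1 - (a^T Z / \nm{Z})^2$ is independent of $\nm{Z}$ and has mean $1 - 1/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
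Recall that $A = I$. If $\bar c = 0$, then $\Espo$ vanishes identically, so assume that $\bar c \ne 0$. Let $\hat c = \bar c + \Delta$, and take $a = \bar c$, $b = \bar c + 2\Delta$ and $Z = c - \bar c$ in Lemma~\ref{lm:noise}. Since $c \ne 0$ almost surely, Lemmas~\ref{lm:excess}(a), \ref{lm:balls}, \ref{lm:noise}, \ref{lm:balls} and \ref{lm:excess}(c), in this order, give
\begin{align*}
\Espop(\hat c) = \bbE[\lspo(c, c + 2\Delta)]
&\ge \rho_-\, \bbE[\lball(c, c + 2\Delta)]
\ge \rho_-\, \theta\, \lball(\bar c, \bar c + 2\Delta) \\
&\ge \frac{\rho_-}{\rho_+}\, \theta\, \lspo(\bar c, \bar c + 2\Delta)
\ge \left( \frac{\mu}{L} \right)^{3/2} \theta\, \Espo(\hat c).
\end{align*}
It remains to bound the expectation $\bbE[(1 + \nm{Z}^2 / \nm{\bar c}^2)^{-1/2}]$ in Lemma~\ref{lm:noise}. For $\calP_{\beta, A}$, it is at least $(1 + \beta^2)^{-1/2}$ by Jensen's inequality. For $\calP_{\alpha, \beta, A}$, it is at least $\alpha (1 + \beta^2)^{-1/2}$, by restriction to the event $\nm{Z} \le \beta \nm{\bar c}$.
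\end{proof}

\section{Two extensions}\label{app:ext}

The appendices of \citet{LG} contain a variant of each main theorem. We record what our proofs give in those settings. Nothing above depends on this section.

\paragraph{A density bound on a ball.}
In the setting of Theorem~\ref{thm:lp} with $d \ge 2$, suppose that the lower bound on the density is known only for $\nm{c}^2 \le 2R^2$, where $R \ge \sigma$. Repeat the proof with $s = \min\{\kappa, \sigma/2\}$, which costs at most a factor of two, and integrate only over those $z$ with $3(1 + \lambda^2)\nm{z}^2 \le 2R^2$. By \eqref{eq:radius}, the segments then satisfy $\nm{c} \le (\sqrt{2/3} + 1/2) R < \sqrt{2} R$. Hence $\Espo(\hat c) \ge \epsilon$ implies that $\Espop(\hat c)$ is at least the right side of \eqref{eq:lp} multiplied by
\[
\frac12\, \bbP\left( \chi^2_{d-1} \le \frac{2R^2}{\sigma^2} \right) = \frac{\gamma\big(\frac{d-1}{2}, R^2/\sigma^2\big)}{2\, \Gamma\big(\frac{d-1}{2}\big)},
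\]
where $\gamma$ is the lower incomplete gamma function. This is the bound in Theorem~5 of \citet{LG}, with the scale-invariant ratio $R^2/\sigma^2$ where they have $R^2$. It implies their bound when $\sigma \le 1$. We do not claim their constant when $\sigma > 1$.

\paragraph{Level sets on a constrained domain.}
Let $A = I$, and let $U$ be a relatively open convex subset of an affine subspace with direction space $V$. Suppose that $f$ is differentiable and $\mu$-strongly convex on $U$, that $S = \{w \in U : f(w) \le r\}$ is compact with $r > f_{\min}$, and that $f$ is $L$-smooth on $S$. Both losses depend only on the projections of their arguments onto $V$, so after a translation we may work in $V$. As in the proof of Theorem~6 of \citet{LG}, cost vectors are then identified with their projections, and Definition~\ref{def:rot} is imposed on the projected cost. With this convention, Theorem~\ref{thm:strong} holds with $\dim V$ in place of $d$.

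Only Lemma~\ref{lm:balls} needs to be checked. We still have $Q_\mu \le f \le Q_L$ on $S$, so its proof goes through once we know that $B_L \subseteq S$. Let $Q_L(w) < r$. Then $\nabla f(w_0)^T (w - w_0) < 0$, so an initial piece of the segment from $w_0$ to $w$ lies in $S$. The last point $w_1 \ne w_0$ of the segment in $S$ satisfies $f(w_1) \le Q_L(w_1) < r$. It is therefore interior to $S$, which forces $w_1 = w$. Taking closures gives $B_L \subseteq S$.

\end{document}
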